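# On the Gradient Form of the EM Algorithm for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Xu and Jordan that an EM step for a Gaussian mixture is the gradient of the log likelihood multiplied by an explicit matrix $P$, which is positive definite on the directions that the constraints allow. The proof multiplies one component by the exponential of a quadratic and takes a single scalar derivative. The identities for the weights, the means and the covariances are the three coefficients of the resulting equation. We also show that two points in the original statement need qualification, and we treat both forms of the covariance update.

## 1 Introduction

The EM algorithm (Dempster, Laird & Rubin, 1977) fits a Gaussian mixture by repeatedly forming weighted averages of the data. No derivative appears in its update rules. Nevertheless, Xu and Jordan (1995, Theorem 1) showed that its step equals $P\,\partial l/\partial\Theta$, where $l$ is the log likelihood and $P$ is an explicit block diagonal matrix. This identity is the basis of their comparison of EM with gradient methods, and of later work on its rate of convergence (Xu, 1997; Ma, Xu & Jordan, 2000).

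Two approaches to such identities are in use. The first differentiates the Gaussian density with respect to each kind of parameter and verifies the three blocks in turn. The second regards EM as a natural gradient or mirror descent method for an exponential family (Sato, 2001; Kunstner, Kumar & Schmidt, 2021). This explains why a matrix like $P$ should exist, but leaves the explicit blocks to be computed.

Here we obtain all three blocks at once from an elementary fact: a weighted Gaussian density remains one when a small quadratic is added to its exponent. If the likelihood is differentiated along this perturbation directly, the EM averages appear. If it is differentiated through the parameters, $P$ appears. No determinant is differentiated and no information matrix is formed.

Section 2 fixes the notation. Section 3 proves the theorem and compares the proof with earlier ones. Section 4 discusses the two qualifications, and Section 5 concludes.

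## 2 The mixture model and its EM updates

Let $\phi(x|m,\Sigma)$ be the Gaussian density on $\mathbb R^d$. For $K$ components and data $x^{(1)},\dots,x^{(N)}$, put

$$
w_j(x)=\alpha_j\,\phi(x|m_j,\Sigma_j),\qquad
l=\sum_{t=1}^N\log\sum_{j=1}^K w_j(x^{(t)}). \tag{1}
$$

We call the parameters *admissible* if the $\alpha_j$ are positive and sum to one, and the $\Sigma_j$ are symmetric positive definite.[^1] Write $\mathcal A=[\alpha_1,\dots,\alpha_K]^T$.

As in Xu and Jordan's paper, partial derivatives of $l$ are unconstrained. In particular, Eq. (1) also defines $l$ for weights that do not sum to one. The matrix $\partial l/\partial\Sigma_j$ is symmetric, because transposing $\Sigma_j$ leaves the formula for $\phi$ unchanged.

Define the posterior probabilities and their totals by

$$
h_j(t)=\frac{w_j(x^{(t)})}{\sum_i w_i(x^{(t)})},\qquad n_j=\sum_t h_j(t).
$$

With a superscript $+$ marking the next iterate, the updates are

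$$
\alpha_j^+=\frac{n_j}{N},\qquad
m_j^+=\frac1{n_j}\sum_t h_j(t)\,x^{(t)},\qquad
\Sigma_j^+=\frac1{n_j}\sum_t h_j(t)\,(x^{(t)}-m_j)(x^{(t)}-m_j)^T. \tag{2}
$$

The covariance in Eq. (2) is centered at the current mean. This is the update used in Xu and Jordan's proof. The standard update, which they display when introducing the algorithm, is centered at $m_j^+$ and equals

$$
\tilde\Sigma_j^+=\Sigma_j^+-\delta_j\delta_j^T,\qquad \delta_j=m_j^+-m_j. \tag{3}
$$

Xu (1997) distinguishes the two algorithms and shows that they have the same local convergence rate.

## 3 The EM step as a transformed gradient

Below, $\mathrm{vec}$ stacks the columns of a matrix and $\otimes$ is the Kronecker product.

**Theorem 1 (Xu and Jordan).** *At any admissible parameter value, the updates in Eq. (2) satisfy*

$$
\mathcal A^+-\mathcal A=P_{\mathcal A}\frac{\partial l}{\partial\mathcal A},
\qquad P_{\mathcal A}=\frac1N\left(\mathrm{diag}[\mathcal A]-\mathcal A\mathcal A^T\right), \tag{4}
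$$

$$
m_j^+-m_j=P_{m_j}\frac{\partial l}{\partial m_j},
\qquad P_{m_j}=\frac1{n_j}\Sigma_j, \tag{5}
$$

$$
\mathrm{vec}[\Sigma_j^+-\Sigma_j]=P_{\Sigma_j}\frac{\partial l}{\partial\,\mathrm{vec}[\Sigma_j]},
\qquad P_{\Sigma_j}=\frac2{n_j}\Sigma_j\otimes\Sigma_j. \tag{6}
$$

*The matrices $P_{m_j}$ and $P_{\Sigma_j}$ are positive definite. The matrix $P_{\mathcal A}$ is positive semidefinite, and it is positive definite on the directions $\{u:\sum_j u_j=0\}$ allowed by the constraint on the weights.*

*If $N\ge d+1$ and the data are drawn independently from a density, then with probability one every iterate from every admissible starting point is admissible, under either covariance update. The assertions above then hold at every iteration.*

**Proof.** (1) *The identities.* Fix a component, drop its index, and write $y=x-m$. For a scalar $a$, a vector $b$ and a symmetric matrix $C$, let

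$$
q(x)=a+b^Ty+\mathrm{tr}\left[C(yy^T-\Sigma)\right].
$$

Replace $w$ by $we^{\epsilon q}$, leaving the other components alone. Up to a constant, the new exponent is $-\frac12y^T(\Sigma^{-1}-2\epsilon C)y+\epsilon b^Ty$. Completing the square shows that for small $|\epsilon|$ this is again a weighted Gaussian, with parameters

$$
\begin{aligned}
\Sigma_\epsilon&=(\Sigma^{-1}-2\epsilon C)^{-1}&&=\Sigma+2\epsilon\,\Sigma C\Sigma+O(\epsilon^2),\\
m_\epsilon&=m+\epsilon\,\Sigma_\epsilon b&&=m+\epsilon\,\Sigma b+O(\epsilon^2),\\
\alpha_\epsilon&=\textstyle\int we^{\epsilon q}\,dx&&=\alpha+\epsilon\,\alpha a+O(\epsilon^2).
\end{aligned}
$$

The first expansion is a geometric series, and the last holds because $q$ has mean $a$ under $\phi(x|m,\Sigma)$.[^2]

By Eq. (1), the derivative of $l$ at $\epsilon=0$ is $\sum_t h(t)\,q(x^{(t)})$. Evaluate this sum by Eq. (2), and evaluate the same derivative by the chain rule:

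$$
n\Big\{a+b^T(m^+-m)+\mathrm{tr}\left[C(\Sigma^+-\Sigma)\right]\Big\}
=a\,\alpha\frac{\partial l}{\partial\alpha}
+b^T\Sigma\frac{\partial l}{\partial m}
+2\,\mathrm{tr}\Big[C\,\Sigma\frac{\partial l}{\partial\Sigma}\Sigma\Big].
$$

Since $a$, $b$ and $C$ are arbitrary, and both matrices paired with $C$ are symmetric, the coefficients agree:

$$
n=\alpha\frac{\partial l}{\partial\alpha},\qquad
n(m^+-m)=\Sigma\frac{\partial l}{\partial m},\qquad
n(\Sigma^+-\Sigma)=2\Sigma\frac{\partial l}{\partial\Sigma}\Sigma. \tag{7}
$$

The second equation is Eq. (5). The third is Eq. (6), since $\Sigma\otimes\Sigma$ is the matrix of $U\mapsto\Sigma U\Sigma$. By the first, the $j$th entry of $P_{\mathcal A}\,\partial l/\partial\mathcal A$ is $(n_j-\alpha_j\sum_i n_i)/N=\alpha_j^+-\alpha_j$, which is Eq. (4).

(2) *Positivity.* Every $h_j(t)$ is positive, so $n_j>0$. The eigenvalues of $\Sigma_j\otimes\Sigma_j$ are the pairwise products of those of $\Sigma_j$, so $P_{m_j}$ and $P_{\Sigma_j}$ are positive definite. Also,

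$$
N\,u^TP_{\mathcal A}u=\sum_j\alpha_j\,(u_j-\mathcal A^Tu)^2 .
$$

This vanishes only when all the $u_j$ are equal, which together with $\sum_j u_j=0$ forces $u=0$.

(3) *Admissibility.* The new weights are positive and sum to one. Under either update, the quadratic form of a new covariance at $v\ne0$ is $\sum_t h_j(t)\,[v^T(x^{(t)}-c)]^2/n_j$, where $c$ is $m_j$ or $m_j^+$. It is positive unless all the data lie in a hyperplane. That event depends only on the data. It has probability zero, because each of $x^{(2)},\dots,x^{(d+1)}$ almost surely avoids the affine hull of its predecessors. $\square$

Collect the $m_j$, the $\mathrm{vec}[\Sigma_j]$ and $\mathcal A$ into a vector $\Theta$. Let $g=\partial l/\partial\Theta$, and let $P$ be the block diagonal matrix with the blocks given in Eqs. (4)–(6). Then

$$
\Theta^+-\Theta=Pg. \tag{8}
$$

Since $P$ is symmetric and positive semidefinite, $g^TPg>0$ whenever $Pg\neq0$. This gives Xu and Jordan's corollary.

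**Corollary 1.** *Every nonzero step of Eq. (2) has a positive inner product with the gradient of $l$.*

The ingredients of the proof have a long history. For the weights, the ascent property goes back to Baum and Sell (1968). Multiplying a Gaussian by the exponential of a quadratic is ordinary exponential tilting, used for example by Becker, Arenz and Neumann (2020) to update mixture components. The derivative $\sum_t h(t)q(x^{(t)})$ is an unnormalized form of the classical formula for the score in natural parameters (Sundberg, 1974). The closest antecedents in method are the exponential family treatments of Salakhutdinov, Roweis and Ghahramani (n.d.) and of Kunstner, Kumar and Schmidt (2021).

The simplification comes from two choices. We tilt one component *without renormalizing it*, so that its weight is handled along with its mean and covariance. We also center the quadratic *at the current parameters*, so that to first order each of $a$, $b$ and $C$ moves only its own parameter. The blocks of $P$ can then be read from the three velocities.

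The direct proof, by comparison, computes three gradients. The covariance gradient requires the derivatives of both $\log|\Sigma|$ and $\Sigma^{-1}$. Each gradient is then multiplied by a proposed block, and the product is rearranged into an update. Starting from the equality between the gradients of $l$ and of the EM auxiliary function leaves these three computations in place. The proof above replaces them with one comparison of coefficients. It retains a first-order expansion of an inverse, while the determinant calculation gives way to the fact that $yy^T$ has mean $\Sigma$.

The natural gradient argument is brief in its abstract form. It is exact in expectation coordinates (Kunstner, Kumar & Schmidt, 2021), which here are $\alpha_j$, $\alpha_jm_j$ and $\alpha_j(\Sigma_j+m_jm_j^T)$. To reach Theorem 1 from it, one must still evaluate the information matrix and carry a finite step through a nonlinear change of coordinates. Using the complete-data information directly in the usual parameters (see Chen, Bayrooti & Morad, 2026) gives only an approximation, with $N\alpha_j$ where Eqs. (5) and (6) have $n_j$. The proof above needs neither the information matrix nor the expectation coordinates.

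## 4 The weight constraint and the standard update

Theorem 1 is worded more carefully than the original in two places. In both, the unqualified statement is false.

First, $P_{\mathcal A}$ annihilates the vector $\mathbf 1$ of ones, so its definiteness must be understood relative to the constraint. No other choice of matrix avoids this. Whenever $\mathcal A^+=\mathcal A$, Eq. (7) gives $\partial l/\partial\mathcal A=N\mathbf 1$, and any matrix that carries this gradient to the step is singular.

Second, for the standard update, Eqs. (4) and (5) are unchanged, but Eqs. (3) and (6) give

$$
\mathrm{vec}[\tilde\Sigma_j^+-\Sigma_j]
=P_{\Sigma_j}\frac{\partial l}{\partial\,\mathrm{vec}[\Sigma_j]}-\mathrm{vec}[\delta_j\delta_j^T]. \tag{9}
$$

The last term cannot in general be absorbed into $P_{\Sigma_j}$. Take $K=d=1$, $m=0$, $\Sigma=5$, and the data $1$ and $3$. Then $\Sigma^+=5$, so $\partial l/\partial\Sigma=0$, and yet $\tilde\Sigma^+=1$.

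Nevertheless, Corollary 1 holds for the standard update, and so does Eq. (8) after a change in $P$ of rank at most two. The form of this change is the quasi-Newton correction of Davidon, Fletcher and Powell (Fletcher & Powell, 1963).

**Theorem 2.** *Let $s\ne0$ be the step from an admissible $\Theta$ when the covariances are updated by Eq. (3). Then $g^Ts>0$, and*

$$
s=\tilde Pg,\qquad
\tilde P=P-\frac{Pgg^TP}{g^TPg}+\frac{ss^T}{g^Ts}. \tag{10}
$$

*The symmetric matrix $\tilde P$ is positive definite on the vectors whose weight coordinates sum to zero.*

**Proof.** (1) By Eq. (7) and $\sum_j(\alpha_j^+-\alpha_j)=0$, the weights contribute to $g^Ts$ the amount

$$
N\sum_j\frac{\alpha_j^+}{\alpha_j}(\alpha_j^+-\alpha_j)
=N\sum_j\frac{(\alpha_j^+-\alpha_j)^2}{\alpha_j}.
$$

Fix a component and put $\Lambda=\Sigma^{-1}$ and $\Delta=\tilde\Sigma^+-\Sigma$. By Eqs. (3) and (7), its mean and covariance contribute

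$$
n\,\delta^T\Lambda\delta+\frac n2\,\mathrm{tr}\left[\Lambda(\Delta+\delta\delta^T)\Lambda\Delta\right]
=\frac n2\left\{\delta^T\Lambda\delta+\delta^T\Lambda\tilde\Sigma^+\Lambda\delta
+\big\|\Lambda^{1/2}\Delta\Lambda^{1/2}\big\|_F^2\right\},
$$

where $\|\cdot\|_F$ is the Frobenius norm and we used $\Lambda\Delta\Lambda=\Lambda\tilde\Sigma^+\Lambda-\Lambda$. As a weighted sample covariance, $\tilde\Sigma^+$ is positive semidefinite. Hence all the contributions are nonnegative, and they vanish together only if $s=0$. Thus $g^Ts>0$.

(2) If $Pg=0$, then every $\delta_j$ is zero and $s=Pg=0$, contrary to assumption. So $g^TPg>0$ and $\tilde P$ is defined. Multiplying by $g$ gives $\tilde Pg=s$. For any $u$, with $c=g^TPu/g^TPg$,

$$
u^T\tilde Pu=(u-cg)^TP(u-cg)+\frac{(u^Ts)^2}{g^Ts}\ \ge 0 .
$$

Suppose this is zero. By part (2) of the preceding proof, $u-cg$ is a multiple of the vector $e$ that has ones in the weight coordinates and zeros elsewhere. Since $e^Ts=0$, we have $0=u^Ts=c\,g^Ts$, so $c=0$. Thus $u$ is a multiple of $e$, and it is zero if its weight coordinates sum to zero. $\square$

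## 5 Conclusions

The three identities of Xu and Jordan are the constant, linear and quadratic parts of one equation, obtained by tilting a component and differentiating the likelihood once. The argument produces the blocks of $P$ without requiring them in advance, and it covers any dimension, any number of components and full covariance matrices. For data drawn from a density, $d+1$ observations suffice for the conclusions to hold almost surely at all iterations. Centering the covariance at the new mean adds an explicit term to the step, which remains the image of the gradient under a matrix that is positive definite on the allowed directions.

## 6 References

Baum, L.E., and Sell, G.R. (1968), Growth transformations for functions on manifolds, *Pacific Journal of Mathematics, 27*, 211–227.

Becker, P., Arenz, O., and Neumann, G. (2020), Expected information maximization: Using the I-projection for mixture density estimation, arXiv:2001.08682.

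Chen, Y., Bayrooti, J., and Morad, S. (2026), Learning mixture density via natural gradient expectation maximization, arXiv:2602.10602.

Dempster, A.P., Laird, N.M., and Rubin, D.B. (1977), Maximum likelihood from incomplete data via the EM algorithm, *Journal of the Royal Statistical Society, B39*, 1–38.

Fletcher, R., and Powell, M.J.D. (1963), A rapidly convergent descent method for minimization, *The Computer Journal, 6*, 163–168.

Kunstner, F., Kumar, R., and Schmidt, M. (2021), Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent, *Proceedings of AISTATS*, arXiv:2011.01170.

Ma, J., Xu, L., and Jordan, M.I. (2000), Asymptotic convergence rate of the EM algorithm for Gaussian mixtures, *Neural Computation, 12*, 2881–2907.

Salakhutdinov, R., Roweis, S., and Ghahramani, Z. (n.d.), *Relationship between gradient and EM steps in latent variable models*, manuscript, University of Toronto and University College London.

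Sato, M. (2001), Online model selection based on the variational Bayes, *Neural Computation, 13*, 1649–1681.

Sundberg, R. (1974), Maximum likelihood theory for incomplete data from an exponential family, *Scandinavian Journal of Statistics, 1*, 49–58.

Xu, L. (1997), Comparative analysis on convergence rates of the EM algorithm and its two modifications for Gaussian mixtures, *Neural Processing Letters, 6*, 69–76.

Xu, L., and Jordan, M.I. (1995), *On convergence properties of the EM algorithm for Gaussian mixtures*, MIT A.I. Memo No. 1520. Journal version: *Neural Computation, 8* (1996), 129–151. Comments on the original wording refer to the memo.

[^1]: If $\alpha_j=0$, then $n_j=0$, and the mean and covariance updates of that component are undefined, as are $P_{m_j}$ and $P_{\Sigma_j}$. Positive weights are therefore implicit in the original theorem. Eq. (4) itself extends to zero weights by continuity.

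[^2]: For $|\epsilon|\le\epsilon_0$ we have $|e^{\epsilon q}-1-\epsilon q|\le\epsilon^2q^2e^{\epsilon_0|q|}$. Since $q$ is quadratic, $wq^2e^{\epsilon_0|q|}$ is integrable when $\epsilon_0$ is small.
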